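# Second-Order Agents on Irregular Ring Digraphs: The Exact Consensus Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ identical second-order agents with velocity damping $\gamma$ on an unweighted ring in which all arcs of one direction are present and at most $n/K$ reverse arcs are dropped, in arbitrary positions. For every real $K\ge1$ we find the necessary and sufficient condition on $\gamma$ for consensus on all such rings, whatever $n$ is. The threshold for $\gamma^2$ is the larger of two numbers: a closed-form one, due to evenly spread dropped arcs, and an explicit supremum, due to clustered ones. For integer $K$, it equals $6/(K^2+K+1)$ if and only if $K\le6$. In particular, the bound $\sqrt{6/7}$, known for the ring with every second reverse arc dropped, is valid whenever at most half of the reverse arcs are dropped. As $K\to\infty$, the required damping is asymptotic to $2\ln K/K$, against $\sqrt6/K$ for even spreading.

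## I. Introduction

A network of identical linear agents with local averaging reaches consensus when the nonzero eigenvalues of its negated Laplacian matrix lie in a region determined by a single agent [1], [2]. This criterion separates the dynamics from the topology, but it requires the spectrum. If links may fail and the number of agents may change, one needs a condition that serves a whole family of digraphs.

Rings are a basic such family, whose extreme members are cyclic pursuit [3] and the undirected cycle. Agaev and Chebotarev [4] computed the Laplacian characteristic polynomials of the intermediate digraphs and determined which of them have real spectra. Parsegov and Chebotarev [5] placed damped second-order agents on the ring with every second reverse arc dropped. They proved consensus for $\gamma>\sqrt{6/7}$ and noted the bound $\gamma>\sqrt2$ for cyclic pursuit. Parsegov, Chebotarev, Shcherbakov, and Ibáñez [6] then showed that the spectra of periodic rings lie on algebraic curves, so that a given periodic pattern can be tested for all network sizes at once. Localization results based on the cycle affinity, such as the Uhl–Seifert ellipse established in [7], need no periodicity. However, one dropped arc makes the affinity infinite, and the ellipse becomes the Gershgorin disc.

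Here we prescribe only an upper bound $1/K$ on the fraction of dropped reverse arcs. Theorem 1 gives the exact damping that guarantees consensus for all network sizes and all placements of these arcs. Theorem 2 shows that even spreading is the worst placement for $1\le K\le2$ and $K=3,4,5,6$, whereas clustering is strictly worse for all $K\ge7$. The case $K=2$ extends the theorem of [5] from one digraph for each even $n$ to all rings that keep at least half of their reverse arcs, with the same constant, which is shown to be optimal.

We use the product form of the characteristic polynomial from [4]. Testing the modulus of such a product on the stability boundary is a known technique for ring-road traffic [8]; for mixed populations, see Hayat, Piccoli, and Xiang [9]. There the number of vehicle types is fixed and their order is immaterial. In our problem the placement selects the factors from an infinite family, and the main task is to optimize over all selections.

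Section II lists the notation, and Section III states the problem and the known facts we need. The results are proved in Section IV, which is followed by examples and conclusions.

## II. Notations

- $j$ is the imaginary unit; vertex indices are taken modulo $n$.
- $p=\gamma^2$, and $p_k=6/(k^2+k+1)$ for integer $k\ge1$.
- For real $K\ge1$ we put $m=\lfloor K\rfloor$, $\delta=K-m$, $N=2K+1$, $\nu_-=2m+1$, and $\nu_+=2m+3$. Thus $N=(1-\delta)\nu_-+\delta\nu_+$.

## III. Preliminaries and Problem Statement

Consider $n\ge3$ agents
$$\dot x_i=v_i,\qquad \dot v_i=-\gamma v_i+u_i,\qquad \gamma>0 .$$
For a set $D$ of $r$ vertices, the protocol is
$$u_i=\begin{cases}x_{i-1}-x_i,& i\in D,\\ x_{i-1}+x_{i+1}-2x_i,& i\notin D.\end{cases}$$
Consensus means that all differences $x_i-x_k$ and $v_i-v_k$ tend to zero for every initial state. Given $K\ge1$, we seek all $\gamma$ that ensure consensus for every $n$ and every $D$ with $r\le n/K$.

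### A. Ring Digraphs

The *ring digraph* of the protocol has all arcs $(i,i-1)$ and the reverse arcs $(i,i+1)$ with $i\notin D$. It is strongly connected, and $\ddot x+\gamma\dot x=-\mathcal Lx$, where $\mathcal L$ is its Laplacian matrix. For $r\ge1$, the cyclic distances $k_1,\dots,k_r$ between consecutive elements of $D$ are called *gaps*. Their sum is $n$.

Let $P_0=1$, $P_1=1+z$, and $P_{k+1}=(z+2)P_k-P_{k-1}$.

**Lemma 1** ([4]). *For $r\ge1$, the eigenvalues of $-\mathcal L$ are the solutions of $P(z)=1$, where $P=P_{k_1}\cdots P_{k_r}$.*

Indeed, starting at $i\in D$, the equations $-\mathcal Lx=zx$ give $x_{i-k}=P_k(z)x_i$ up to the preceding element of $D$, and the product closes the ring.

### B. Chebyshev Polynomials

Write $z+2=2\cosh\theta$ with $\theta=a+jb$, $a\ge0$. Then $|z|=2(\cosh a-\cos b)$ and $|z+4|=2(\cosh a+\cos b)$, so
$$\cosh a=\tfrac14\big(|z|+|z+4|\big).\tag{1}$$
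The $P_k$ are modified Chebyshev polynomials (see [4, Lemma 2]):
$$P_k(z)=\frac{\cosh\frac{(2k+1)\theta}{2}}{\cosh\frac\theta2}=\sum_{i=0}^k\binom{k+i}{2i}z^i=\prod_{i=1}^k(1+\tau_{k,i}z),\qquad \tau_{k,i}=\frac1{4\sin^2\frac{(2i-1)\pi}{4k+2}}.\tag{2}$$
Comparing coefficients gives $\sum_i\tau_{k,i}=k(k+1)/2$ and $\sum_i\tau_{k,i}^2=k(k+1)/p_k$. We will use the elementary inequalities
$$\frac1{y^2}\le\frac1{\sinh^2y}+\frac13\quad(y>0),\qquad \frac1{\sin^2y}\le\frac1{y^2}+\frac23\quad\Big(0<y\le\frac\pi2\Big).\tag{3}$$
The largest number $\tau_k:=\tau_{k,1}$ satisfies $(2k+1)^2<\pi^2\tau_k<(2k+1)^2+3$.

By (1) and (2), for fixed $\operatorname{Re}z$, both $a$ and $|P_k(z)|$ increase with $|\operatorname{Im}z|$. By the recurrence, $|P_k(z)|\ge1$ whenever $|z+2|\ge2$.

### C. Consensus Region

**Lemma 2** ([1], [2]; see [5, Lemma 2]). *Consensus is reached if and only if all nonzero eigenvalues of $-\mathcal L$ belong to*
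$$\Omega=\{z:\ s^2+\gamma s\ne z\text{ for }\operatorname{Re}s\ge0\}=\{z:\ (\operatorname{Im}z)^2<-p\operatorname{Re}z\}.$$

The eigenvalues lie in the Gershgorin disc $|z+2|\le2$. The part of the upper boundary of $\Omega$ in this disc, without the origin, is the arc
$$\Pi_p=\{-t+j\sqrt{pt}:\ 0<t\le4-p\}.$$

### D. Schottky's Theorem

**Lemma 3** ([10, Ch. XII]). *The functions $F$ that are holomorphic in the unit disc, omit the values $0$ and $1$, and satisfy $|F(0)|\le1$ are uniformly bounded on each compact subset of the disc.*

## IV. Main Results

### A. Estimates on the Boundary of the Consensus Region

First we reduce the problem to estimating $|P|$.

**Lemma 4.** *Let $r\ge1$.*

(a) *If $|P|>1$ on $\Pi_p$, consensus is reached.*

(b) *For each $z_0\notin\overline\Omega$ there is $\varepsilon>0$, depending only on $z_0$ and $\gamma$, such that consensus fails on every ring digraph with $|P(z_0)|<\varepsilon$.*

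*Proof.* (a) Suppose that $-t+jy\notin\Omega$ is a nonzero eigenvalue. Then $t>0$ and $pt\le y^2\le4t-t^2$. Hence $-t+j\sqrt{pt}\in\Pi_p$, and at this point $|P|\le|P(-t+jy)|=1$, a contradiction.

(b) Write $z_0=s_0^2+\gamma s_0$ with $\operatorname{Re}s_0>0$. The zeros of $P$ are negative, so $F(s)=1/P(s^2+\gamma s)$ is holomorphic and nonzero for $\operatorname{Re}s>0$. Also $0<F(1)<1$. If consensus is reached, $F$ omits the value $1$ in this half-plane by Lemmas 1 and 2. Mapping the half-plane onto the disc and using Lemma 3, we bound $|F(s_0)|$ independently of the digraph. ∎

On $\Pi_p$ we take $0<b<\pi$ and put
$$Q_k=|P_k(z)|^2,\qquad f(\nu)=\ln\frac{\cosh\nu a+\cos\nu b}{\cosh a+\cos b}\quad(\nu\ge0).$$
Then $f(1)=0$ and $f(2k+1)=\ln Q_k$. By (2),
$$Q_k=\prod_i\big(1-t\tau_{k,i}(2-p\tau_{k,i})+t^2\tau_{k,i}^2\big)=1+q_kt+O(t^2),\qquad q_k=k(k+1)\Big(\frac p{p_k}-1\Big).\tag{4}$$

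**Lemma 5.** *The following holds on $\Pi_p$.*

(a) *$\cosh a+\cos b\le2$, $\ a<b$, and $a^{-2}\le b^{-2}+4/p-1/4$.*

(b) *If $(2k+1)b\le\pi$, then $t\tau_k\le1$.*

(c) *The number $w=\sinh^2a$ satisfies $w\ge pt/4$ and*
$$p/w-4w/t+t+p=4.\tag{5}$$
*As $t$ grows, $a$ increases and $\cosh a+\cos b$ decreases. If $p\le2$, then on $0<t\le2$ the angle $b$ increases from $0$ to $\pi/2$, and $a/\sqrt t$ decreases.*

*Proof.* We have
$$t=2-2\cosh a\cos b,\qquad pt=4\sinh^2a\sin^2b.\tag{6}$$
The quantity $|z+4|^2=16-t(8-p-t)$ is at most $16$ and decreases along the arc. This proves both claims on $\cosh a+\cos b$. Consequently $\alpha=\sinh^2(a/2)$ and $\beta=\sin^2(b/2)$ satisfy $\alpha\le\beta$, whence $a<b$. By (6),
$$\frac1\alpha-\frac1\beta+2=\frac{16(1+\alpha)(1-\beta)}p\le\frac{16}p,$$
and (3) completes the proof of (a). Item (b) follows from $t\le2-2\cos b$, valid for $b\le\pi/2$.

The bound on $w$ follows from (6), and eliminating $b$ gives (5). The left side of (5) decreases in $w$ and increases in $t$, so $a$ increases. The remaining claims follow from $\cos b=(2-t)/(2\cosh a)$ and $\sinh a/\sqrt t=\sqrt p/(2\sin b)$. ∎

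Since $\cosh\nu a+\cos\nu b=\frac12e^{\nu a}|1+e^{-\nu\theta}|^2$, item (a) implies
$$f(\nu)-a(\nu-N)\ge\ln\big(\tfrac14e^{aN}|1+e^{-\nu\theta}|^2\big).\tag{7}$$

The next lemma describes how a factor of $P$ depends on the length of the gap.

**Lemma 6.** *Fix a point of $\Pi_p$ and $c\in[0,a]$. On $[0,3\pi/(2b)]$, the function $f(\nu)-c\nu$ first strictly decreases and then strictly increases. Its minimum over $\nu\ge\pi/b$ is attained at $\pi/b$.*

*Proof.* We have $f''(\nu)=\frac12\operatorname{Re}\big(\theta^2/\cosh^2(\nu\theta/2)\big)$. This has the sign of $\cos(2\psi-2\varphi)$, where $\psi=\arg\theta\in(\pi/4,\pi/2)$ and
$$\varphi=\arg\cosh(\nu\theta/2)=\arctan\big(\tanh(\nu a/2)\tan(\nu b/2)\big).$$
On $[0,\pi/b]$ the angle $\varphi$ increases from $0$ to $\pi/2$. Hence on this interval $f'$ starts at $0$, decreases, and then increases. On $[\pi/b,3\pi/(2b)]$,
$$(f'-a)(\cosh\nu a+\cos\nu b)=b|\sin\nu b|+a|\cos\nu b|-ae^{-\nu a}>0 .$$
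So $f'-c$ changes sign exactly once. Finally, $|1+e^{-\nu\theta}|\ge1-e^{-\nu a}$, with equality at $\nu=\pi/b$, and the right side increases. This proves the last claim for $c=a$, and hence for $c\le a$. ∎

**Lemma 7.** *Let $k\ge2$ and $pk(k+1)\le12$. Put $y=t\tau_k$ and $d_k=p\tau_k-2-q_k/\tau_k$. Then $d_k$ decreases in $p$, satisfies $0\le d_k\le k(k+1)/\tau_k-2<0.4675$, and*
$$Q_k\ge\big(1+(p\tau_k-2)y+y^2\big)(1-d_ky)=1+q_kt+y^2\big(1-d_k(d_k+y+q_k/\tau_k)\big).\tag{8}$$

*Proof.* Since $\tau_k>4k(k+1)/\pi^2$, we have $\sum_{i\ge2}\tau_{k,i}<0.1\,k(k+1)$. Thus $p\tau_{k,i}<2$ for $i\ge2$. By (4), $d_k\tau_k=\sum_{i\ge2}\tau_{k,i}(2-p\tau_{k,i})$, which gives the claims on $d_k$. All factors in (4) are nonnegative, and the product of those with $i\ge2$ is at least $1-td_k\tau_k$. ∎

### B. Evenly Spread Dropped Arcs

Let $B(K)$ be the value of $p$ at which $(1-\delta)q_m+\delta q_{m+1}=0$. Explicitly,
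$$\frac6{B(K)}=K^2+K+1+\delta(1-\delta)\Big(1+\frac{4(m+1)}{m+2\delta}\Big).\tag{9}$$
We have $p_{m+1}<B(K)\le p_m$. For integer $K$, $B(K)=p_K$, and for $1\le K\le2$, $B(K)=(4K-2)/(6K-5)$.

Put $M=4/B(K)-1/4$. For $p\ge B(K)$, Lemma 5(a) and (9) give
$$a^{-2}\le b^{-2}+M,\qquad\begin{cases}M=\frac{23}4-\frac4{N-2},&m=1,\\[2pt] M\le\frac{N^2}6+\frac14+\frac{14}3\delta(1-\delta),&m\ge2.\end{cases}\tag{10}$$

**Lemma 8.** *If $p\ge B(K)$, then $(1-\delta)f(\nu_-)+\delta f(\nu_+)>0$ on $\Pi_p$.*

*Proof.* Let $\sigma=-q_m\ge0$ and $\kappa=q_{m+1}>0$, both evaluated at $p=B(K)$. Then $\delta=\sigma/(\sigma+\kappa)$, so the claim reads $\kappa\ln Q_m+\sigma\ln Q_{m+1}>0$. Recall that each $Q_k$ increases with $p$ for fixed $t$.

*Case 1: $m=1$.* It suffices to take $p=B(K)=2-\sigma$. Here $0\le\sigma<8/7$, $\kappa=8-7\sigma$, and
$$Q_1=1-\sigma t+t^2,\qquad Q_2=1+\kappa t+t^2\big(2+(1+\sigma-t)^2\big).$$
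For $t\ge\sigma$ the claim is clear. For $t<\sigma$ it is enough to show that
$$\kappa\ln(1-\sigma t+t^2)+\sigma\ln(1+\kappa t+3t^2)$$
increases in $t>0$. Its derivative has the sign of $c_0+c_1t+c_2t^2$, where
$$c_0=\tfrac12\big((2\sigma-1)^2(31-21\sigma)+1+\sigma\big),\quad c_1=2\kappa(\kappa-\sigma)-6\sigma^2,\quad c_2=6(8-6\sigma).$$
For $\sigma\le6/7$ all three coefficients are positive. For $\sigma>6/7$ we have $c_0\ge19/7$, $c_1\ge-6.5\sigma^2>-8.5$, and $c_2\ge48/7$. Thus $4c_0c_2>8.5^2$, and the quadratic is positive for $t>0$.

*Case 2: $m\ge2$ and $\nu_-b>\pi$.* By Lemma 5(a), $f(\nu)\ge2\ln\sinh(\nu a/2)$. This bound is increasing and convex as a function of $\ln\nu$. Since the geometric mean is at least the harmonic mean, it suffices to prove $\sinh(aH/2)>1$, where
$$H=\Big(\frac{1-\delta}{\nu_-}+\frac\delta{\nu_+}\Big)^{-1}=N-\frac{4\delta(1-\delta)}{\nu_+-2\delta}.$$
As $\nu_-\ge5$, we have $H^2\ge N^2-11.2\,\delta(1-\delta)$ and $N^2\ge\nu_-^2+20\delta$. By (10),
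$$0.32H^2-a^{-2}\ge0.32H^2-M-\nu_-^2/\pi^2\ge1+3\delta-8.3\,\delta(1-\delta)>0 .$$
Hence $aH/2>0.883>\operatorname{arsinh}1$.

*Case 3: $m\ge2$ and $\nu_-b\le\pi$.* Here $\nu_+b<3\pi/2$. If $Q_m>1$, then $f(\nu_-)>f(1)$, so $f(\nu_+)>0$ by Lemma 6 with $c=0$, and we are done.

Otherwise, keep $t$ fixed and lower $p$ to $B(K)$. We still have $Q_m\le1$, and $y=t\tau_m\le1$ by Lemma 5(b). Lemma 7 applies with $k=m$ and $k=m+1$. Write $d=d_m$ and $y_0=\sigma/\tau_m$. By (8), $Q_m\le1$ implies $(y-y_0)(1-dy)\le d^2y$, so $y-y_0\le d^2/(1-d)$. Substituting this back into (8), we obtain
$$Q_m\ge1-\sigma t+Rt^2\quad\text{for any}\quad 0<R\le\tau_m^2\Big(1-\frac{d^2}{1-d}\Big).$$
In particular, $0<t\le\sigma/R$. We claim that $R$ can be chosen so that
$$\sigma(\sigma+\kappa)<2R,\qquad \frac\kappa{\tau_{m+1}}+\frac{\sigma\tau_{m+1}}R\le\frac1{d_+}-d_+,\tag{11}$$
where $d_+=p_{m+1}\tau_{m+1}-2$. Note that $d_{m+1}\le d_+$, since $d_+$ is the value of $d_{m+1}$ at $p=p_{m+1}$. The second inequality in (11) and (8) then give $Q_{m+1}\ge1+\kappa t$. The first one and Taylor's formula give
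$$Q_m>1-\sigma t+\tfrac12\sigma(\sigma+\kappa)t^2\ge(1+\kappa t)^{-\sigma/\kappa}\ge Q_{m+1}^{-\sigma/\kappa},$$
as required.

To verify (11), observe that $(\sigma,\kappa)$ lies on the segment joining $(\bar\sigma,0)$ and $(0,\bar\kappa)$, where
$$\bar\sigma=\frac{2m(m+1)^2}{m^2+3m+3},\qquad\bar\kappa=\frac{2(m+1)^2(m+2)}{m^2+m+1}.$$
The two left sides in (11) are therefore at most
$$U_1=\frac{\bar\sigma\bar\kappa^2}{4(\bar\kappa-\bar\sigma)},\qquad U_2=\max\Big\{\frac{\bar\kappa}{\tau_{m+1}},\frac{\bar\sigma\tau_{m+1}}R\Big\}.$$
Table I settles $m=2,3,4$.

**Table I.** Verification of (11).

| $m$ | $d\le$ | $R$ | $U_1\le$ | $U_2\le$ | $1/d_+-d_+\ge$ |
|---|---|---|---|---|---|
| 2 | 0.292 | 6 | 9.8 | 2.34 | 2.6 |
| 3 | 0.377 | 19 | 22.4 | 2.00 | 2.3 |
| 4 | 0.413 | 48 | 42.1 | 1.66 | 2.1 |

For $m\ge5$, write $\nu=\nu_-\ge11$. Since $d<0.4675$, we may take $R=0.006\nu^4$. We have $\bar\sigma<\nu-2$ and $\bar\kappa<\nu+6$, so $\sigma(\sigma+\kappa)<(\nu-2)(\nu+6)<2R$. Next, $d_+<24/\pi^2-2<0.432$, so $1/d_+-d_+>1.88$, whereas
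$$U_2\le\max\Big\{\frac{\pi^2(\nu+6)}{(\nu+2)^2},\frac{\nu+2}{0.006\,\pi^2\nu^2}\Big\}<1.82 .\qquad∎$$

**Corollary 1.** *Let $K\ge1$ be rational, and consider the ring digraphs with $n/r=K$ whose gaps belong to $\{m,m+1\}$. If $\gamma^2\ge B(K)$, consensus is reached on all of them. If $\gamma^2<B(K)$, it fails on all sufficiently large ones.*

*Proof.* For these digraphs, $|P|=\big(|P_m|^{1-\delta}|P_{m+1}|^\delta\big)^r$. The first claim follows from Lemmas 8 and 4(a). If $p<p'<B(K)$ and $t$ is small, then by (4) the point $z_0=-t+j\sqrt{p't}\notin\overline\Omega$ satisfies
$$|P_m(z_0)|^{1-\delta}|P_{m+1}(z_0)|^\delta<1.\tag{12}$$
Now apply Lemma 4(b). ∎

### C. Arbitrary Placement

One very long gap contributes a factor of about $e^a$ per vertex to $|P|$. Hence a cluster of gaps of length $k$, followed by one long gap that brings the mean to $K$, is governed by the quantity $|P_k|e^{(K-k)a}$. With $a$ given by (1), define
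$$C(K)=\sup\Big\{\frac{(\operatorname{Im}z)^2}{-\operatorname{Re}z}:\ |P_k(z)|\,e^{(K-k)a}<1\ \text{for some integer }1\le k<K\Big\},\tag{13}$$
and $C(1)=0$. The points admissible in (13) form an open subset of the disc $|z+2|<2$, and they remain admissible when $|\operatorname{Im}z|$ is decreased. Therefore $p\ge C(K)$ if and only if
$$\ln Q_k+2(K-k)a\ge0\quad\text{on }\Pi_p\text{ for all integers }1\le k<K.\tag{14}$$

One more estimate is needed for the gaps beyond the range of Lemma 6.

**Lemma 9.** *Let $p\ge B(K)$. If $\nu\ge N$ and a point of $\Pi_p$ satisfies $\nu_+b>\pi$ and $\nu b>3\pi/2$, then $f(\nu)>a(\nu-N)$.*

*Proof.* We first check that
$$M\le0.26N^2,\qquad M+\nu_+^2/\pi^2\le N^2/2 .$$
For $m\ge2$ this follows from $M\le N^2/6+17/12$, $N\ge5$, and $\nu_+\le1.4N$. For $m=1$, $M$ is concave in $N$. Its tangents at $N=7/2$ and $N=22/7$ give
$$M\le\tfrac{16}9N-\tfrac{113}{36}<0.26N^2,\qquad M\le\tfrac{49}{16}N-\tfrac{59}8<\tfrac12N^2-\tfrac{25}{\pi^2}.$$

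Put $\alpha=aN$. By (10), $\alpha>\sqrt2$. By (7), it suffices to prove $e^\alpha|1+e^{-\nu\theta}|^2>4$. If $\cos\nu b\ge0$, this follows from $e^{\sqrt2}>4$.

Otherwise $\nu b>5\pi/2$, and we show that $e^\alpha(1-e^{-\nu a})^2>4$. We have $\nu a\ge\alpha$, and (10) gives $(\nu a)^2\ge(5\pi/2)^2(1-0.26\alpha^2)$.

- If $\alpha<1.5$, then $\nu a>5$, and $e^{\sqrt2}(1-e^{-5})^2>4.05$.
- If $1.5\le\alpha<1.77$, then $\nu a>3.3$, and $e^{1.5}(1-e^{-3.3})^2>4.1$.
- If $\alpha\ge1.77$, then $e^\alpha(1-e^{-\alpha})^2=4\sinh^2(\alpha/2)>4$. ∎

**Theorem 1.** *Let $K\ge1$ be real. Consensus is reached on every ring digraph with $r\le n/K$, for every $n\ge3$, if and only if*
$$\gamma^2\ge W(K):=\max\{B(K),C(K)\}.$$
*If $\gamma^2<W(K)$, consensus fails on arbitrarily large digraphs of this class.*

*Proof.* *Sufficiency.* If $r=0$, the spectrum is real and Lemma 2 applies. Let $r\ge1$, and fix a point of $\Pi_p$. We construct a line through $(N,0)$ that lies below $f$ at all odd integers. Put
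$$c=\max\Big\{\frac{-f(\nu)}{N-\nu}:\ \nu\text{ odd},\ 1\le\nu<N\Big\},\qquad h(\nu)=f(\nu)-c(\nu-N).$$
Then $c\ge0$ because $f(1)=0$, and $c\le a$ by (14). By construction, $h\ge0$ at the odd integers in $[1,N)$, with equality at some $\nu_0\le\nu_-$. We claim that $h>0$ at all odd integers $\nu\ge N$.

Let $\nu_*\le\nu_+$ be the least such integer. By Lemma 8, $(1-\delta)h(\nu_-)+\delta h(\nu_+)>0$, so $h$ is positive somewhere on $[\nu_0,\nu_*]$. Since $h(\nu_0)=0$, the first part of Lemma 6 shows that
$$h(\nu)>0\quad\text{for all real }\nu\text{ with }\nu_*\le\nu\le3\pi/(2b).\tag{15}$$
Suppose that $h(\nu')\le0$ for an odd $\nu'\ge N$. By (15), $\nu'b>3\pi/2$. The second part of Lemma 6 gives $h(\pi/b)\le0$, so (15) forces $\pi/b<\nu_*\le\nu_+$. Lemma 9 now yields $f(\nu')>a(\nu'-N)\ge c(\nu'-N)$, a contradiction. The claim is proved.

Since $n\ge rK$, at least one gap satisfies $k_i\ge K$. Therefore
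$$\ln|P|^2=\sum_{i=1}^rh(2k_i+1)+2c(n-rK)>0,$$
and Lemma 4(a) gives consensus.

*Necessity.* Let $p<B(K)$. The construction of $z_0$ in (12) works for every real $K$. Take $r$ gaps, $\lceil\delta r\rceil$ of length $m+1$ and the rest of length $m$. Then $n\ge Kr$, and $P(z_0)\to0$ as $r\to\infty$.

Let $p<C(K)$. Choose $k$ and $z_0\notin\overline\Omega$ admissible in (13). Take $r-1$ gaps of length $k$ and one of length $\lceil Kr\rceil-(r-1)k$. By (2), $|P_l(z_0)|=O(e^{la})$ as $l\to\infty$. Hence
$$|P(z_0)|=O\Big(\big(|P_k(z_0)|e^{(K-k)a}\big)^r\Big)\to0 .$$
In both cases, Lemma 4(b) shows that consensus fails for all large $r$. ∎

### D. The Worst Placement

It remains to compare the two terms of $W(K)$.

**Theorem 2.**

(a) *$W(K)=\dfrac{4K-2}{6K-5}$ for $1\le K\le2$, and $W(K)=\dfrac6{K^2+K+1}$ for $K=3,4,5,6$.*

(b) *$W(K)=C(K)>\dfrac6{K^2+K+1}\ge B(K)$ for every real $K\ge7$.*

(c) *As $K\to\infty$, $\sqrt{W(K)}\sim2\ln K/K$, whereas $\sqrt{B(K)}\sim\sqrt6/K$.*

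*Proof.* (a) We must verify (14) at $p=B(K)\le2$; for $K=1$ there is nothing to check. Fix $k<K$. Suppose that $E\in(0,1)$ and $t_0\in(0,2]$ satisfy
$$Q_k\ge E\ \text{ on }\Pi_p,\qquad 1-Q_k\le(1-E)\sqrt{t/t_0}\ \text{ for }t\le t_0.\tag{16}$$
Then (14) holds for this $k$ as soon as
$$2(K-k)\,a(t_0)\ge\ln(1/E).\tag{17}$$
Indeed, for $t\ge t_0$ this follows from the monotonicity of $a$. For $t<t_0$, put $v=\sqrt{t/t_0}$. Then $Q_k\ge1-v+vE\ge E^v$, and $a(t)\ge v\,a(t_0)$ by Lemma 5(c).

For $k=1$ we have $Q_1=1-\sigma t+t^2$, where now $\sigma=2-p$. Conditions (16) hold for any $E\le1-\sigma^2/4$ and $t_0=0.4\sigma$, because
$$\sqrt t(\sigma-t)\le2(\sigma/3)^{3/2}<\sigma^2/(4\sqrt{t_0}).$$

Let $1<K\le2$. Then $0<\sigma\le8/7$ and $2(K-1)=\sigma/(4-3\sigma)$. Take $E=1-\sigma^2/4$. Using $\ln(1/E)\le(1-E)/\sqrt E$ and $\sqrt{4-\sigma^2}\ge2-0.3\sigma^2$, we find
$$\frac{\ln(1/E)}{2(K-1)}\le\frac{\sigma(4-3\sigma)}{4-0.6\sigma^2}\le\min\{\sigma,\,0.36\}.$$
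If $\sigma\le0.15$, then $\sinh^2a(t_0)\ge pt_0/4\ge0.185\sigma\ge\sinh^2\sigma$. For $0.15\le\sigma\le8/7$, the left side of (5) at $w=0.14$, $t=t_0$ is concave in $\sigma$ and exceeds $4$ at both endpoints. Hence $\sinh^2a(t_0)>0.14>\sinh^20.36$. This proves (17).

Now let $K\in\{3,4,5,6\}$ and $k\ge2$. We have
$$Q_k\ge\frac{\cosh((2k+1)a)-1}{\cosh a+\cos b}.$$
By Lemma 5(c), the right side increases along the arc, and it equals $Q_k$ at $b=\pi/(2k+1)$. Thus it is enough to bound $Q_k$ from below for $b\le\pi/(2k+1)$, where $y=t\tau_k\le1$. So $E$ may be any positive lower bound for the cubic (8) on $0\le y\le1$. In this range, (8) also gives $Q_k\ge1-|q_k|t$. Hence (16) holds with $t_0=(1-E)/|q_k|$, provided $t_0\tau_k\le1$.

Table II lists admissible values of $E$ and lower bounds for $a(t_0)$. The former come from the minimum of the quadratic or cubic just described, and the latter from (1). Every entry satisfies (17) and $t_0\tau_k<1$.

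**Table II.** The pairs ($E$; lower bound for $a(t_0)$) at $p=p_K$.

| $K$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|
| 3 | 0.40; 0.34 | 0.73; 0.26 | | | |
| 4 | 0.26; 0.28 | 0.49; 0.22 | 0.80; 0.19 | | |
| 5 | 0.18; 0.23 | 0.34; 0.19 | 0.57; 0.17 | 0.84; 0.15 | |
| 6 | 0.134; 0.202 | 0.25; 0.174 | 0.42; 0.16 | 0.65; 0.14 | 0.87; 0.12 |

(b) Take $p=6/(K^2+K+1)$, $t=1$, and $k=1$, so that $Q_1=p$. By Lemma 5(c), $p/w=3-p+4w\ge3$, whence $a<\sqrt{p/3}$. Thus (14) is violated if
$$\ln\frac{K^2+K+1}6-\frac{2\sqrt2\,(K-1)}{\sqrt{K^2+K+1}}>0 .$$
At $K=7$ the left side exceeds $2.251-2.248$. Its derivative has the sign of $(2K+1)\sqrt{K^2+K+1}-3\sqrt2(K+1)$, which is positive for $K\ge7$.

(c) The claim on $B$ follows from (9). For the lower bound on $C$, fix $k\ge1$ and $0<c<1$, and take $b=\pi/(2k+1)$ and $a=c\ln K/K$. Then $Q_ke^{2(K-k)a}=O(a^2K^{2c})\to0$, so this point is admissible in (13) for large $K$. By (6), its ratio in (13) is asymptotic to $4a^2\cos^2(b/2)$. Letting $c\to1$ and $k\to\infty$, we obtain $\liminf K\sqrt{C(K)}/\ln K\ge2$.

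For the upper bound, suppose that for some $\varepsilon>0$ and arbitrarily large $K$ there is an admissible pair $(k,z)$ whose ratio $p$ satisfies $\sqrt p\ge(2+\varepsilon)\ln K/K$. We may assume $z\in\Pi_p$. With $\nu=2k+1\ge3$, inequality (7) gives
$$e^{aN}|1+e^{-\nu\theta}|^2<4.\tag{18}$$
Since $|1+e^{-\nu\theta}|\ge1-e^{-3a}\ge3ae^{-3a/2}$, we get $ae^{(K-1)a}<2/3$, and so $a<\ln K/(K-1)$. By Lemma 5(a), the ratio $a^2/b^2\ge1-4a^2/p$ stays bounded away from zero.

Either $\cos\nu b\ge0$ or $\nu b>\pi/2$, so $|1+e^{-\nu\theta}|\ge1-e^{-\pi a/(2b)}$. Now (18) yields $a=O(1/K)$. Consequently $b=O(a)$, $a/\sqrt p\to0$, and $t=O(a^4/p)$ by (6).

As $Q_k<1$, Lemma 8 applied with $k$ in place of $K$ gives $p<p_k$. Hence $k(k+1)<6/p$, so $k=o(K)$ and $k(k+1)t=O(a^4/p^2)\to0$. By (2), $Q_k\ge1-k(k+1)t$, and therefore
$$-\ln Q_k=O(a^4/p^2)=o(a/\sqrt p)=o(aK).$$
This contradicts $-\ln Q_k>2(K-k)a$. ∎

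**Remark 1.** For $K=2$, Theorems 1 and 2 state that $\gamma\ge\sqrt{6/7}$ ensures consensus whenever at most half of the reverse arcs are dropped. By Corollary 1, no smaller constant serves even the alternating rings of [5]. For $K=1$, the cyclic pursuit bound $\sqrt2$ turns out to cover all ring digraphs.

**Remark 2.** The necessity in Theorem 1 concerns the whole class; an individual ring may need less damping. Also, Theorem 1 is exact for every real $K\ge1$, but for noninteger $K$ between $2$ and $7$ we have not determined which of its two terms is larger.

## V. Numerical Examples

Table III gives the exact margins provided by Theorem 2(a).

**Table III.** The least damping sufficient for all sizes and placements (last row rounded).

| Fraction $1/K$ | 1 | 3/4 | 2/3 | 1/2 | 1/3 | 1/4 | 1/5 | 1/6 |
|---|---|---|---|---|---|---|---|---|
| $W(K)$ | 2 | 10/9 | 1 | 6/7 | 6/13 | 2/7 | 6/31 | 6/43 |
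| $\sqrt{W(K)}$ | 1.414 | 1.054 | 1 | 0.926 | 0.679 | 0.535 | 0.440 | 0.374 |

For $K=7$, dropping every seventh reverse arc is harmless for all $n$ once $\gamma\ge\sqrt{2/19}\approx0.3244$. Take instead $\gamma=0.33$ and $t=0.95$. Formula (1) gives $a\approx0.1867$, and $Q_1\approx0.1060$, so $Q_1e^{12a}\approx0.995<1$. Thus this larger damping fails on long rings in which nearly one seventh of the reverse arcs are dropped consecutively.

For $K=100$, the regular pattern needs only $\gamma\ge\sqrt{6/10101}\approx0.0244$. At $\gamma=0.05$ and $t=1$, the bound $a<\gamma/\sqrt3$ gives $|P_1|e^{99a}<0.88$. Clustering therefore more than doubles the required damping.

## VI. Conclusions

For identical damped second-order agents on unweighted ring digraphs, we have obtained:

- the necessary and sufficient size-independent consensus condition for any bound $1/K$ on the fraction of dropped reverse arcs, with arbitrary placement;
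- a closed form of the size-independent margin for evenly spread dropped arcs, which is also the worst-case margin for $1\le K\le2$ and $K=3,4,5,6$;
- a proof that clustering is worse for $K\ge7$, by a factor in the damping that grows like $\sqrt{2/3}\,\ln K$.

It would be interesting to find the most favorable placement of a given fraction of dropped arcs, and to treat weighted rings.
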